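# Open Answer Set Programming with Disjunction and Guarded Negation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Heymans, Van Nieuwenborgh and Vermeir proved that satisfiability under the open answer set semantics is 2-EXPTIME-complete for loosely guarded programs and for guarded programs with generalized literals. Their rules have at most one positive head atom. We allow arbitrary disjunctive heads, and we require a guard only for each literal of a rule instead of for the whole rule. Call such a *negation-guarded* program *separated* if no component of its dependency graph contains both two positive head atoms of one rule and recursion through a generalized literal.

We prove that satisfiability for separated negation-guarded programs is co-2-NEXPTIME-complete, and co-NEXPTIME-complete for every fixed width of at least two. The class contains the earlier decidable classes. It also contains all guarded disjunctive programs without generalized literals, for which the lower bounds already hold. Without separation, satisfiability is undecidable even for guarded programs with two variables. Finally, negation-guarded programs without recursion through generalized literals have the finite model property, which answers a question of the same authors. The upper bounds combine a parity game with structural Ramsey theory.

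**Keywords:** Answer Set Programming, Open Domains, Disjunction, Guarded Negation, Ramsey Theory

## 1. Introduction

Consider the following program, where $c_1,\dots,c_k$ are colours and $i$ ranges over $1,\dots,k$:

$$
\begin{array}{rcl}
e(X,Y)\lor not\ e(X,Y)&\gets&\\
&\gets& e(X,X)\\
c_1(X)\lor\dots\lor c_k(X)&\gets& X=X\\
bad&\gets& e(X,Y),\ c_i(X),\ c_i(Y)\\
c_i(X)&\gets& X=X,\ bad
\end{array}
$$

In open answer set programming (OASP), this program may be grounded with any non-empty countable universe. The first two rules guess a graph without loops. The others apply the saturation technique of Eiter and Gottlob [1995], so that $bad$ belongs to an answer set exactly when the guessed graph is not $k$-colourable. Thus $bad$ is satisfiable, but only in open answer sets of tree width at least $k$. Yet the program is guarded and has only two variables.

Heymans, Van Nieuwenborgh and Vermeir [2008] showed that satisfiability in OASP is 2-EXPTIME-complete for guarded and loosely guarded programs. They proved the same for guarded programs with *generalized literals* $\forall\mathbf Y\cdot\phi\Rightarrow\psi$. Their upper bounds come from a translation to guarded fixed point logic [Grädel and Walukiewicz 1999], and the translation needs every rule to have at most one positive head atom. This restriction makes an answer set the least fixed point of its reduct. The example shows that, without it, one also loses the tree model property on which the decidability of the target logic rests.

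Later work has extended the surrounding theory in several directions. Guarded negation fixed point logic admits unguarded conjunctions and is still 2-EXPTIME-complete [Bárány et al. 2015], and it has a stratified Datalog counterpart [Bárány et al. 2012]. Stable model reasoning is decidable for guarded existential rules with Skolem functions [Gottlob et al. 2021]. These results again rely on tree-like models. In description logics, stable model reasoning is decidable for terminologies [Di Stefano and Šimkus 2024], whereas minimal model reasoning is undecidable already in $\mathcal{EL}$ [Di Stefano et al. 2025]. Closest to our setting is the containment problem for guarded monotone strict NP (GMSNP), which is 2-NEXPTIME-hard [Bourhis and Lutz 2016] and in 2-NEXPTIME [Barsukov et al. 2025]. Non-containment amounts to one saturation test on a structure that satisfies universal constraints. In an open answer set every atom needs such a test, the atoms used in one test need further tests, and generalized literals add well-foundedness conditions that can force the universe to be infinite. To our knowledge, decidability of guarded OASP with unrestricted disjunction has not been established before.

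We establish it for a larger class, the *separated negation-guarded programs*. In a negation-guarded rule, the variables of each individual literal must occur pairwise together in guard atoms, so the positive body may be any conjunction of atoms. Separation means that no strongly connected component of the positive dependency graph contains both two positive head atoms of one rule and recursion through a generalized literal. Both features may occur in the same program. All guarded and loosely guarded programs of Heymans et al. are in this class, as are the loosely guarded programs with generalized literals that they leave for future work.

Our main result, Theorem 7.2, is that satisfiability for separated negation-guarded programs is co-2-NEXPTIME-complete. For every fixed width $w\ge2$, where the width bounds arities and numbers of variables, it is co-NEXPTIME-complete. Hardness holds for guarded programs without generalized literals. Hence disjunction admits no polynomial translation to the fixed point logics above, unless 2-EXPTIME = 2-NEXPTIME. If no component contains two positive head atoms of one rule, our procedure runs in 2-EXPTIME, so it also recovers the earlier upper bounds. Separation cannot be dropped, since satisfiability then becomes undecidable for guarded programs of width two.

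Heymans et al. ask whether guarded programs without generalized literals can express infinity axioms. We show that they cannot, and that neither can any negation-guarded program without recursion through generalized literals. The upper bound for GMSNP containment then becomes a special case of our main result.

The decision procedure is a game. One player builds an open answer set, a few elements at a time. The other disputes its minimality by giving a finite description of an unfounded set. Ramsey theory shows that these descriptions suffice. The idea of replacing an arbitrary colouring by one that depends only on ordered isomorphism types is also the basis of the recolouring method of Barsukov et al. [2025]. Here the types must record the order in which atoms are derived, and the resulting finite witnesses must be assembled into a well-founded whole. For unguarded bodies we adapt the iterated partite construction [Nešetřil and Rödl 1989; Hubička and Nešetřil 2019].

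Section 2 recalls the semantics and the tools we use, and Section 3 defines the program classes. Section 4 describes open answer sets by certificates, Section 5 contains the Ramsey argument, and Section 6 derives the upper bounds. Section 7 proves the lower bounds and undecidability. Section 8 treats finite open answer sets and GMSNP, and Section 9 concludes.

## 2. Preliminaries

### 2.1 Open Answer Set Programming

We use the semantics of Heymans et al. [2008], without their bound on positive head atoms. Terms are constants or variables. An atom is *regular* if it is not an equality, and nullary predicates are allowed. A *literal* is an atom $a$ or an expression $not\ a$. A *generalized literal* has the form $g=\forall\mathbf Y\cdot\phi\Rightarrow\psi$, where the *antecedent* $\phi$ is a boolean combination of atoms and the *consequent* $\psi$ is an atom.

A *rule* $\alpha\gets\beta$ consists of a finite set $\alpha$ of literals, read as a disjunction, and a finite set $\beta$ of literals and generalized literals, read as a conjunction. We assume $\alpha\cup\beta\neq\emptyset$. We write $\alpha^+$ for the set of atoms in $\alpha$ and $\alpha^-$ for $\{a\mid not\ a\in\alpha\}$, and likewise for $\beta$. The atoms of $\alpha^+$ must be regular. A rule $p(\mathbf t)\lor not\ p(\mathbf t)\gets$ is *free*.

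A *program* $P$ is a finite set of rules, and $C$ denotes its set of constants. Its *width* is the least $w\ge1$ that bounds the arities of its regular predicates, the number of free variables of each rule, and the number of variables of each generalized literal.

An *open interpretation* $(U,M)$ consists of a non-empty countable set $U\supseteq C$ and a set $M$ of regular ground atoms over $U$. Equality is identity. An *instance* of a rule replaces its free variables by members of $U$. For a generalized literal $g$ in an instance, put
$$g^M=\{\psi[\mathbf Y|\mathbf y]\mid \mathbf y\text{ in }U,\ M\models\phi[\mathbf Y|\mathbf y]\}.$$
Then $g$ is true in $M$ if all atoms of $g^M$ are. The *reduct* contains the rule $\alpha^+\gets\beta^+\cup\bigcup_{g\in\beta}g^M$ for each instance in which all atoms of $\alpha^-$ are true and all atoms of $\beta^-$ are false. The pair $(U,M)$ is an *open answer set* if $M$ is a minimal model of the reduct. A predicate $q$ is *satisfiable* if some open answer set contains a $q$-atom.

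An instance $r$ is *active* if its body and all atoms of $\alpha^-$ are true in $M$. Let $H(r)=\alpha^+\cap M$, and let $B(r)$ be the set of regular atoms in $\beta^+\cup\bigcup_{g\in\beta}g^M$. A set $\Delta\subseteq M$ is *unfounded* if every active $r$ with $H(r)\subseteq\Delta$ has $B(r)\cap\Delta\ne\emptyset$. The next statement is the usual characterization by unfounded sets [Leone et al. 1997].

**Lemma 2.1.** *$(U,M)$ is an open answer set iff $H(r)\neq\emptyset$ for every active instance $r$ and no non-empty subset of $M$ is unfounded.*

*Proof.* The first condition says that $M$ is a model of the reduct. A rule of the reduct whose body is false in $M$ holds in every subset of $M$. Hence $M\setminus\Delta$ is a model of the reduct iff $\Delta$ is unfounded. ∎

### 2.2 Ramsey Theory

We use three partition theorems. The first is Ramsey's theorem: for all $d$ and $c$ there is an $N$ such that every $c$-colouring of the subsets of $\{1,\dots,N\}$ of size at most $d$ admits a $d$-element set within which the colour of a subset depends only on its size.

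The second is due to Hales and Jewett [1963]. Let $\Sigma$ be a finite non-empty alphabet. A *line* is a word $\ell\in(\Sigma\cup\{*\})^N$ with at least one $*$. Its *points* are obtained by replacing every $*$ by the same letter. For all $\Sigma$ and $c$ there is an $N$ such that every $c$-colouring of $\Sigma^N$ is constant on the points of some line.

For the third, call a relational structure *irreducible* if any two distinct elements occur together in a tuple of some relation. Substructures are always induced.

**Theorem 2.2** [Nešetřil and Rödl 1977]. *Let $\mathcal K$ be a class of finite structures, in a finite relational language, that is defined by forbidding irreducible substructures. For every linearly ordered $\mathfrak D\in\mathcal K$ and every $c$, there is a linearly ordered $\mathfrak W\in\mathcal K$ with the following property. For every $c$-colouring of the subsets of $\mathfrak W$, there is a copy of $\mathfrak D$ in which isomorphic ordered substructures have the same colour.*

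The usual formulation colours the copies of one ordered structure [Hubička and Konečný 2026, Theorem 2.9]. Applying it once for each substructure of $\mathfrak D$ gives the version above.

### 2.3 Parity Games

Parity games are positionally determined [Emerson and Jutla 1991]. A game with $m$ positions and $d$ priorities can be solved in time $m^{O(d)}$ [Zielonka 1998], and in polynomial time if only one player has choices. A nondeterministic Büchi automaton with $m$ states can be converted to a deterministic parity automaton with $2^{O(m\log m)}$ states and $O(m)$ priorities [Piterman 2007]. The conversion takes time polynomial in that number of states and the size of the alphabet.

## 3. Negation-Guarded Open Answer Set Programming

A program is *guarded* if every non-free rule has an atom in $\beta^+$ that contains all free variables of the rule, and the antecedent of every generalized literal has an atomic conjunct that contains all variables of that literal. In a *loosely guarded* rule, any two variables occur together in some atom of $\beta^+$. We weaken both conditions.

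**Definition 3.1.** A rule $\alpha\gets\beta$ is *negation-guarded* if the following hold.

1. Any two distinct free variables of one member of $\alpha\cup\beta$ occur together in an atom of $\beta^+\cup\alpha^-$.
2. In each generalized literal, each quantified variable occurs together with each other variable of that literal in some atomic conjunct of the antecedent.

A *negation-guarded program (NGP)* is a program whose rules are all negation-guarded.

**Example 3.2.** The rule
$$a(X)\lor a(Z)\gets e(X,Y),\ e(Y,Z),\ e(Z,V),\ e(V,X),\ not\ f(Y,Z)$$
is negation-guarded but not loosely guarded. Free rules are negation-guarded, and so is every constraint whose body consists of atoms. The rule $e(X,Z)\gets e(X,Y),e(Y,Z)$ is not.

The *dependency graph* of $P$ has the regular predicates as vertices. It has an edge from $p$ to $p'$ if some rule has a $p$-atom in $\alpha^+$ and has a $p'$-atom in $\beta^+$ or as a consequent. Its strongly connected components are the *components* of $P$. An *$S$-atom* is an atom whose predicate lies in the component $S$.

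**Definition 3.3.** A component $S$ is *disjunctive* if some rule has two different $S$-atoms in $\alpha^+$. It is *universal* if some rule has an $S$-atom in $\alpha^+$ and a generalized literal whose consequent is an $S$-atom. A program is *separated* if no component is both disjunctive and universal.

Having no disjunctive component is head-cycle freeness [Ben-Eliyahu and Dechter 1994] at the level of predicates. The guarded, loosely guarded and guarded generalized programs of Heymans et al. are NGPs without disjunctive components, so they are separated. Programs without generalized literals are separated as well.

**Example 3.4.** Take the program from the introduction with $k\ge2$, and add
$$well(Y)\gets Y=Y,\ [\forall X\cdot e(X,Y)\Rightarrow well(X)]\qquad\text{and}\qquad \gets Y=Y,\ not\ well(Y).$$
The guessed graph must now be well-founded. The result is a separated NGP with the disjunctive component $\{bad,c_1,\dots,c_k\}$ and the universal component $\{well\}$.

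In Sections 4 to 6, $P$ is a separated NGP of width $w$. We fix a set of *tested* components that contains every disjunctive component and no universal one. Such a set exists because $P$ is separated.

## 4. Open Answer Set Programming via Certificates

In this section we add information to an open answer set so that it can be checked on small sets of elements. We need two kinds of new predicates, whose atoms we call *marks*.

First, each generalized literal $g$ with free variables $\mathbf X$ gets a mark $[g](\mathbf X)$, which is meant to say that $g$ is true.

Second, we record partial violations of rules, as is customary when conjunctive queries are evaluated over tree decompositions. A violation of $\alpha\gets\beta$ is described by the conjunction of the atoms of $\alpha^-\cup\beta^+$, the negations of the atoms of $\alpha^+\cup\beta^-$, and the marks $[g](\mathbf X)$ for $g\in\beta$. Group together the conjuncts that have the same set of variables, and call these groups the *blocks* of the rule. For each non-empty set $J$ of blocks of one rule and each $\mathbf Y\subseteq vars(J)$, we introduce a predicate $[J,\mathbf Y]$ of arity $|\mathbf Y|$. Its atom at $\theta(\mathbf Y)$ is written $[J,\mathbf Y]\theta$. It is meant to say that $\theta|_{\mathbf Y}$ extends to an assignment that satisfies all blocks in $J$.

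A *fact* is a ground regular atom of $P$ or a ground mark.

**Definition 4.1.** A *$P$-structure* $\mathfrak A=(A,E,F,\prec)$ consists of a set $A$ of *elements* disjoint from $C$, an undirected loop-free graph $E$ on $A$, a set $F$ of facts over $A\cup C$, and a linear order $\prec$ on $F$. The elements that occur in any one fact must form a clique.

The empty set and singletons are cliques. A tuple over $A\cup C$ *spans a clique* if its members in $A$ form one. The restriction $\mathfrak A|L$ keeps the edges within $L$ and the facts over $L\cup C$, in their given order. Isomorphisms fix the constants and preserve edges, facts and the order. An *embedding* is an isomorphism onto a restriction.

**Definition 4.2.** A $P$-structure is *closed* if the following holds. Let $J$ be the disjoint union of non-empty sets $J_1,\dots,J_m$ of blocks of one rule. Let $\mathbf Y\subseteq vars(J)$ and $\mathbf Y_i\subseteq vars(J_i)$, where $\mathbf Y_i$ contains every variable of $J_i$ that occurs in $\mathbf Y$ or in some $J_k$ with $k\neq i$. Then, for every $\theta:\bigcup_i\mathbf Y_i\to A\cup C$ such that $\theta(\mathbf Y)$ spans a clique,
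$$[J_1,\mathbf Y_1]\theta,\dots,[J_m,\mathbf Y_m]\theta\in F\quad\text{implies}\quad[J,\mathbf Y]\theta\in F.\tag{1}$$
It is *consistent* if it is closed and satisfies the following local conditions.

- **(L1)** If $\theta$ makes a block $b$ true and $\theta(vars(b))$ spans a clique, then $[\{b\},vars(b)]\theta\in F$.
- **(L2)** If $J$ is the set of all blocks of a rule, then $[J,\emptyset]\notin F$.
- **(L3)** Let $\theta$ map the variables of $g=\forall\mathbf Y\cdot\phi\Rightarrow\psi$ to a tuple that spans a clique. If $[g]\theta\in F$ and $\phi\theta$ is true, then $\psi\theta$ is true, and $\psi\theta\prec[g]\theta$ if $\psi$ is regular.

Restrictions inherit closedness and consistency. We say that $\mathfrak A$ is *glued* from $\mathfrak A|A_1$ and $\mathfrak A|A_2$ *along* $L$ if $A=A_1\cup A_2$, the set $L=A_1\cap A_2$ is a clique, and no edge joins $A_1\setminus L$ to $A_2\setminus L$. Every clique then lies in $A_1$ or in $A_2$. Two $P$-structures that share exactly a clique and agree on it can always be glued, since their orders have a common linear extension.

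**Lemma 4.3.**

1. *A $P$-structure glued from two closed $P$-structures is closed.*
2. *Suppose that $h:A\to A'$ maps every clique of $\mathfrak A$ isomorphically onto a clique of $\mathfrak A'$, disregarding the orders. If $\mathfrak A'$ is closed, so is $\mathfrak A$.*

*Proof.* For the first claim, take an instance of (1) whose premises hold. By symmetry, assume $\theta(\mathbf Y)\subseteq A_1\cup C$. Let $I$ be the set of indices $i$ with $\theta(\mathbf Y_i)\not\subseteq A_1\cup C$. If $I=\emptyset$, the conclusion follows within $A_1$. Otherwise $\theta(\mathbf Y_i)\subseteq A_2\cup C$ for all $i\in I$. Put
$$J'=\bigcup_{i\in I}J_i,\qquad \mathbf Y'=\Big\{V\in\bigcup_{i\in I}\mathbf Y_i\ \Big|\ \theta(V)\in L\cup C\Big\}.$$
Applying (1) within $A_2$ to the sets $J_i$ with $i\in I$ gives $[J',\mathbf Y']\theta\in F$. This is a fact over $L\cup C$.

Let $V$ be a variable of $J'$ that occurs in $\mathbf Y$ or in some $J_k$ with $k\notin I$. Then $V\in\mathbf Y_i$ for some $i\in I$, and also $V\in\mathbf Y$ or $V\in\mathbf Y_k$. So $\theta(V)$ lies in both $A_2\cup C$ and $A_1\cup C$, which gives $V\in\mathbf Y'$. We may therefore apply (1) within $A_1$ to $J'$ and the sets $J_k$ with $k\notin I$. This yields $[J,\mathbf Y]\theta\in F$.

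For the second claim, $h$ maps the premises of (1) to facts of $\mathfrak A'$, and $h\theta(\mathbf Y)$ spans a clique. So the conclusion holds for $h\theta$ in $\mathfrak A'$. It holds for $\theta$ because $h$ is an isomorphism on the clique spanned by $\theta(\mathbf Y)$. ∎

An instance $r$ is *marked* in $\mathfrak A$ if the atoms of $\alpha^-\cup\beta^+$ and the marks of its generalized literals are true, and the atoms of $\beta^-$ are false. We again write $H(r)=\alpha^+\cap F$. A marked instance *refutes* a set $\Delta$ of atoms if $H(r)\subseteq\Delta$ and $\beta^+\cap\Delta=\emptyset$.

**Definition 4.4.** A clique $K$ with at most $w$ elements has the following *demands*, which depend only on $\mathfrak A|K$.

- **(D1)** For each mark $[g](\mathbf x)\notin F$ over $K\cup C$: the generalized literal $g$ is false at $\mathbf x$.
- **(D2)** For each regular atom $a\in F$ over $K\cup C$ whose component is not tested: there is a marked instance $r$ with $H(r)=\{a\}$ such that the regular atoms of $\beta^+$ and the marks of the generalized literals of $r$ all precede $a$.
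- **(D3)** For each regular atom $a\in F$ over $K\cup C$ whose component $S$ is tested: every set $\Delta\subseteq F$ of $S$-atoms that contains $a$ is refuted by a marked instance.

A *certificate* is a countable consistent $P$-structure in which $A\cup C\neq\emptyset$, the order $\prec$ is a well-order, and all demands are met.

A demand that is met in a restriction is also met in the whole structure.

**Theorem 4.5.** *$(U,M)$ is an open answer set of $P$ iff there is a certificate with $A\cup C=U$ whose regular atoms of $P$ are those of $M$. The certificate can be chosen with a complete graph.*

*Proof.* For a non-empty set $\Delta$ of regular atoms, call a component $S$ *lowest* if $\Delta$ contains $S$-atoms but no atoms of another component reachable from $S$. Such a component exists. Write $\Delta_S$ for the set of $S$-atoms of $\Delta$. If $r$ is active, $\emptyset\ne H(r)\subseteq\Delta_S$, and $B(r)$ meets $\Delta$, then $B(r)$ meets $\Delta_S$.

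For the "only if" direction, let $A=U\setminus C$ with the complete graph. Let $F$ consist of $M$ and all marks whose intended meaning is true. Then (L1) and (L2) hold. Condition (1) holds because the assignments that witness its premises agree on shared variables and on $\mathbf Y$. The demands (D1) are met by definition, and the demands (D3) by Lemma 2.1.

To order $F$, we collect facts in transfinite stages. Stage $0$ consists of the marks $[J,\mathbf Y]\theta\in F$ and the atoms of $M$ in tested components. Each later stage adds

- every mark in $F$ of a generalized literal $g$ such that all regular atoms of $g^M$ were collected earlier, and
- every atom $a$ that has an active instance $r$ with $H(r)=\{a\}$ whose regular positive body atoms and marks were collected earlier.

Suppose that the set $\Delta$ of atoms of $M$ that are never collected is non-empty, and let $S$ be lowest for it. Then $S$ is not tested, and so it is not disjunctive. An active $r$ with $H(r)\subseteq\Delta_S$ therefore has $H(r)=\{a\}$ for some $a$. Since $a$ is never collected, $B(r)$ meets $\Delta$, and hence $\Delta_S$. So $\Delta_S$ is unfounded, which contradicts Lemma 2.1. Thus all atoms are collected, and then so are all marks. A well-order of $F$ that refines the stages satisfies (L3) and (D2).

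For the "if" direction, we first show that the marked instances are the active ones. Let $[g](\mathbf x)\in F$. By Definition 3.1(2), every extension of $\mathbf x$ that satisfies the antecedent spans a clique. So $g$ is true at $\mathbf x$ by (L3), and the regular atoms of $g^M$ precede the mark. Hence marked instances are active. Conversely, Definition 3.1(1) shows that in an active instance the values of the free variables of each member of $\alpha\cup\beta$ span a clique. By (D1), the instance is marked.

Suppose that $r$ is active and $H(r)=\emptyset$. Then each block of $r$ is true on a tuple that spans a clique. By (L1) and (1) we get $[J,\emptyset]\in F$ for the set $J$ of all blocks, contrary to (L2).

Finally, suppose that $\Delta\neq\emptyset$ is unfounded, and let $S$ be lowest for it. Then $\Delta_S$ is unfounded. If $S$ is tested, (D3) gives an active $r$ with $\emptyset\neq H(r)\subseteq\Delta_S$ and $\beta^+\cap\Delta_S=\emptyset$. Since $S$ is not universal, $B(r)\cap\Delta_S=\emptyset$. If $S$ is not tested, apply (D2) to the least atom $a$ of $\Delta_S$. This gives an active $r$ with $H(r)=\{a\}$ such that all of $B(r)$ precedes $a$. Both cases contradict the unfoundedness of $\Delta_S$, and Lemma 2.1 applies. ∎

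## 5. Unfounded Sets via Ramsey Theory

A demand of the form (D1) or (D2) can be met with at most $w$ further elements. The example in the introduction shows that (D3) may need many more. In this section we reduce (D3) to a family of tests, each of which needs at most $w$ further elements.

A *bag* is a consistent $P$-structure with a complete graph and at most $w$ elements. Fix a bag $\mathfrak B$ with element set $K$. An *extension* of $\mathfrak B$ is a $P$-structure $\mathfrak A$ with $\mathfrak A|K=\mathfrak B$ in which each element of $K$ is adjacent to all other elements. Elements outside $K$, and facts that contain such elements, are *new*. A *reply* is a consistent extension with a complete graph and at most $w$ new elements. Isomorphisms and embeddings between extensions must fix $K$ pointwise.

Fix also a tested component $S$ and an $S$-atom $a$ of $\mathfrak B$.

**Definition 5.1.** Let $\mathfrak A$ be an extension with a linear order $<$ on its new elements. Let $b$ be an $S$-atom of $\mathfrak A$, and let $L$ be its set of new elements. The *pattern* of $b$ is the isomorphism type of $(\mathfrak A|(K\cup L),<,b)$. A *scheme* for $a$ is a set of patterns that contains the pattern of $a$. A reply *refutes* a scheme $s$ if, for some linear order on its new elements, one of its marked instances refutes the set of its $S$-atoms with pattern in $s$.

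There are finitely many patterns. Note that a pattern records both the order $<$ on new elements and the order $\prec$ on facts.

Let $\mathcal Z$ be a set of replies. An extension $\mathfrak W$ *fits* $\mathcal Z$ if $\mathfrak W|(K\cup L)$ embeds into a member of $\mathcal Z$ for every clique $L$ of new elements. It *founds* $a$ if every set of its $S$-atoms that contains $a$ is refuted by a marked instance of $\mathfrak W|(K\cup L)$ for some such $L$.

**Lemma 5.2.** *If every scheme for $a$ is refuted by a member of $\mathcal Z$, then some finite extension fits $\mathcal Z$ and founds $a$.*

*Proof.* The set $\mathcal Z$ is non-empty, and we may take it to be finite. Let $d$ bound the number of new facts in its members. Take $N$ from Ramsey's theorem for $d$, with the sets of patterns as colours.

A *labelling* of a reply is a strictly increasing map from its new facts to $\{1,\dots,N\}$. The *code* of a new fact is the pair formed by the number of facts of $\mathfrak B$ that precede it and by its label. We regard a labelled reply as a relational structure on its new elements. Besides the graph, it has one tuple for each new fact, namely the list of its new arguments. The relation symbol records the predicate, the positions and values of the other arguments, and the code. This language is finite.

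Let $\mathcal K$ be the class of finite structures in this language whose irreducible substructures all embed into labelled members of $\mathcal Z$. Let $\mathfrak D$ be the disjoint union of all labelled members of $\mathcal Z$, each taken once for every linear order of its new elements. Order $\mathfrak D$ by concatenating these orders. Then $\mathfrak D\in\mathcal K$. Take $\mathfrak W$ from Theorem 2.2, with the sets of $S$-atoms over $K\cup C$ and $w$ further symbols as colours.

We read $\mathfrak W$ as an extension of $\mathfrak B$. The first entry of its code places a new fact among the facts of $\mathfrak B$. New facts with the same first entry are ordered by label, with ties broken arbitrarily. Cliques are irreducible, and so is the set of new elements of any fact. Hence $\mathfrak W$ is a $P$-structure and fits $\mathcal Z$.

Let $\Delta$ be a set of $S$-atoms of $\mathfrak W$ that contains $a$. Colour each set $L$ of at most $w$ new elements by the set of atoms of $\Delta$ whose new elements are exactly $L$, writing each member of $L$ as its position in $L$. Colour larger sets arbitrarily. Take the copy of $\mathfrak D$ given by Theorem 2.2. For an $S$-atom $b$ with new elements $L$ in this copy, let $I(b)$ be the set of labels of the new facts over $K\cup L\cup C$. Since labellings are increasing, the pattern of $b$ and $I(b)$ determine the ordered coded structure on $L$ and the position of $b$ in it. They therefore determine whether $b\in\Delta$.

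Now colour each $I\subseteq\{1,\dots,N\}$ with $|I|\le d$ by the set of patterns of those atoms $b\in\Delta$ in the copy that have $I(b)=I$. Let $I_0$ be the $d$-element set given by Ramsey's theorem, and let $s$ be the union of the colours of its subsets. The pattern of $b$ determines $|I(b)|$. So for every $b$ in the copy with $I(b)\subseteq I_0$,
$$b\in\Delta\iff\text{the pattern of }b\text{ is in }s.\tag{2}$$
Since $I(a)=\emptyset$, the set $s$ is a scheme for $a$. Some member of $\mathcal Z$ refutes $s$ under some order of its new elements. The copy of $\mathfrak D$ contains this ordered member with a labelling into $I_0$. By (2), a marked instance of that summand refutes $\Delta$. ∎

An extension that fits $\mathcal Z$ satisfies (L1)–(L3). It need not be closed, because an unguarded rule body can match along a cycle that passes through several cliques. We remove such matches with a version of the iterated partite construction [Nešetřil and Rödl 1989; Hubička and Nešetřil 2019].

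**Lemma 5.3.** *If some finite extension fits $\mathcal Z$ and founds $a$, then some finite closed extension does.*

*Proof.* Call an extension *$j$-closed* if its restriction to $K$ and any $j$ or fewer new elements is closed. An extension that fits $\mathcal Z$ is $1$-closed. A $w$-closed extension is closed, since (1) involves at most $w$ elements. So let $\mathfrak W$ be finite and $j$-closed, fit $\mathcal Z$, and found $a$. It suffices to construct a $(j+1)$-closed extension with the other three properties.

*Pullbacks.* Let $\pi$ be a homomorphism from a finite graph $G$ to the graph on the new elements of $\mathfrak W$. Extend it by the identity on $K\cup C$. The *pullback* on $G$ is the extension whose new elements and edges among them are those of $G$. Its facts are all $f$ whose new elements form a clique and for which $\pi(f)$ is a fact of $\mathfrak W$. They are ordered by their images, with ties broken arbitrarily. Since $\pi$ is injective on cliques, it maps each clique of the pullback isomorphically onto a clique of $\mathfrak W$. So every pullback fits $\mathcal Z$. A *lift* of a clique $L$ is a clique of $G$ with image $L$.

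*Construction.* Let $L_1,\dots,L_m$ be the non-empty cliques of new elements of $\mathfrak W$. Let $G_0$ be the disjoint union of one copy of each, with the evident map $\pi$. Given $G_{i-1}$, let $R$ be its subgraph induced on $\pi^{-1}(L_i)$, and let $\Sigma\neq\emptyset$ be the set of lifts of $L_i$ in it. Take $N$ from the Hales–Jewett theorem for $\Sigma$, with the sets of facts of $\mathfrak W$ as colours.

The vertices of the graph $Q$ are the $N$-tuples of vertices of $R$ that have a common image under $\pi$, and $\pi$ sends a tuple to that image. Two tuples are adjacent if they are adjacent in every coordinate. The lifts of $L_i$ in $Q$ correspond to the words in $\Sigma^N$. For a line $\ell$, define $e_\ell:R\to Q$ as follows: coordinate $t$ of $e_\ell(v)$ is $v$ if $\ell_t=*$, and otherwise it is the vertex of the lift $\ell_t$ with image $\pi(v)$. This map embeds $R$ as an induced subgraph, respects $\pi$, and sends $\Sigma$ onto the points of $\ell$.

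We obtain $G_i$ from $Q$ by attaching, for each line $\ell$, a fresh copy of $G_{i-1}$ whose subgraph $R$ is identified with $e_\ell(R)$. Each such copy is an induced subgraph of $G_i$. We claim that the pullback on $G_m$ is as required.

*It founds $a$.* Let $\Delta$ be a set of its $S$-atoms that contains $a$. Colour a lift $L'$ by the $\pi$-image of the set of atoms of $\Delta$ whose new elements are exactly $L'$. By the Hales–Jewett theorem, $G_m$ contains a copy of $G_{m-1}$ in which all lifts of $L_m$ have the same colour. Continuing downwards, we find a copy of $G_0$ in which, for every $i$, all lifts of $L_i$ have the same colour. On this copy, $\Delta$ is the preimage of a set $\Delta'$ of $S$-atoms of $\mathfrak W$ that contains $a$. The set $\Delta'$ is refuted within $K\cup L$ for some clique $L$. The copy of $G_0$ contains a lift of $L$, and $\Delta$ is refuted there.

*It is $(j+1)$-closed.* We prove this for the pullback on $G_i$ by induction on $i$. The pullback on $G_0$ is glued along $K$ from closed structures, so it is closed by Lemma 4.3(1). Let $i\geq1$, and let $V$ be a set of at most $j+1$ vertices of $G_i$. If $V$ lies in one copy of $G_{i-1}$, the induction hypothesis applies. If $V$ lies in $Q$, then $\pi$ maps $K\cup V$ into the closed structure $\mathfrak W|(K\cup L_i)$, and Lemma 4.3(2) applies.

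Otherwise there is a copy $G'$ of $G_{i-1}$ such that $V$ has a vertex in $G'\setminus Q$ and a vertex outside $G'$. Put
$$V_1=V\cap G',\qquad V_2=V\setminus(G'\setminus Q).$$
Both sets have at most $j$ elements, and every clique in $V$ lies in one of them. Moreover $V_1\cap V_2\subseteq Q$, so $\pi(V_1\cap V_2)\subseteq L_i$ is a clique. The structures $\mathfrak W|(K\cup\pi(V_1))$ and $\mathfrak W|(K\cup\pi(V_2))$ are closed because $\mathfrak W$ is $j$-closed. Glue disjoint copies of them along $K\cup\pi(V_1\cap V_2)$. Map $V_1$ into the first copy and $V_2$ into the second by $\pi$. This map is well defined and is an isomorphism on every clique. By the two parts of Lemma 4.3, the restriction to $K\cup V$ is closed. ∎

Together, the two lemmas give the following.

**Theorem 5.4.** *If every scheme for $a$ is refuted by a member of $\mathcal Z$, then some finite consistent extension of $\mathfrak B$ fits $\mathcal Z$ and meets the demand (D3) for $a$.*

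This extension may be very large. The decision procedure never constructs it.

## 6. Open Answer Set Programming via Parity Games

**Definition 6.1.** The *satisfiability game* for $P$ and $q$ is played by Eve and Adam. Eve starts with a bag $\mathfrak B_0$ that contains a $q$-atom and, if $C=\emptyset$, at least one element. A round from a bag $\mathfrak B_i$ has three steps.

1. Adam issues a *challenge*. This is a demand of $\mathfrak B_i$ of the form (D1) or (D2), or a demand (D3) for an atom $a$ together with a scheme for $a$.
2. Eve gives a reply $\mathfrak E_i$, extending $\mathfrak B_i$, that meets the demand (D1) or (D2), or refutes the scheme.
3. Adam chooses at most $w$ elements of $\mathfrak E_i$. The restriction to these elements is $\mathfrak B_{i+1}$.

A player who cannot move loses. A *descent* in an infinite play is a sequence $(f_i)_{i\ge i_0}$ in which $f_i$ is a fact of $\mathfrak B_i$ and $f_{i+1}\preceq f_i$ holds in $\mathfrak E_i$, with strict inequality infinitely often. Eve wins an infinite play iff it has no descent.

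Descents play the role of infinite unfoldings of least fixed points in the decision procedure of Grädel and Walukiewicz [1999].

**Theorem 6.2.** *The predicate $q$ is satisfiable w.r.t. the separated NGP $P$ iff Eve has a winning strategy.*

*Proof.* For the "only if" direction, Theorem 4.5 gives a certificate $\mathfrak A$ with a complete graph and a $q$-atom. Fix a linear order on its elements. Eve plays restrictions of $\mathfrak A$. Demands (D1) and (D2) have witnesses in $\mathfrak A$ with at most $w$ elements, and she adds these to the current bag.

If Adam gives a scheme $s$ for $a$, she regards $\mathfrak A$ as an extension of the current bag and takes the set of all $S$-atoms with pattern in $s$. This set contains $a$, so some marked instance refutes it. She adds the elements of that instance. Patterns do not change under this restriction, so her reply refutes $s$. A descent would give an infinite decreasing sequence in the well-order of $\mathfrak A$. Hence she wins.

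For the "if" direction, fix a winning strategy. We build a tree of finite $P$-structures, called *pieces*, each glued to its parent. We also maintain *sites*. A site is a clique of a piece together with a finite play that follows the strategy and ends in a bag identified with that clique. The root piece is $\mathfrak B_0$, and it has one site, given by Eve's opening move.

Take a site with clique $K$ and one of its demands. Let $\mathcal Z$ be the set of replies that the strategy gives to the challenges for this demand. For (D1) and (D2), let $\mathfrak W$ be the only member of $\mathcal Z$. For (D3), take $\mathfrak W$ from Theorem 5.4. In both cases $\mathfrak W$ is consistent, fits $\mathcal Z$, and meets the demand. Glue a fresh copy of $\mathfrak W$ along $K$, as a child of the piece of the site.

Every clique $K'$ of $\mathfrak W$ with at most $w$ elements becomes a site, as follows. The restriction $\mathfrak W|(K\cup K')$ embeds into a member of $\mathcal Z$. Extend the play by a challenge that produces this member, by the member itself, and by Adam's choice of the image of $K'$.

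Do this for all sites and all their demands. The tree of pieces is finitely branching, and each infinite branch determines a play that follows the strategy. Let $\mathfrak A$ be the union of the pieces. Every clique of $\mathfrak A$ lies in a piece, so (L1)–(L3) hold and every demand is met within a piece. Each finite stage is closed by Lemma 4.3(1), and hence $\mathfrak A$ is closed.

It remains to obtain a well-order. Write $f'\lhd f$ if $f'\prec f$ and both facts lie in a common piece. Suppose that $f_0\rhd f_1\rhd\cdots$. These facts are distinct, since $\prec$ is a linear order. The pieces that contain a given fact form a subtree, whose root we call the *home* of the fact. Pieces are finite and the tree is finitely branching. So there is a branch $t_0,t_1,\dots$ such that the subtree at each $t_i$ contains the homes of infinitely many $f_n$.

Let $i$ exceed the depth of the home of $f_0$. Let $n(i)$ be least such that the home of $f_{n(i)+1}$ lies in the subtree at $t_i$. Then $f_{n(i)}$ occurs in this subtree but has its home outside it. It is therefore a fact of the bag along which $t_i$ was glued. The sequence $n(i)$ is non-decreasing. It is also unbounded, because each home lies in only finitely many of these subtrees. The bags along which $t_i$ and $t_{i+1}$ were glued embed together into the corresponding reply. So the facts $f_{n(i)}$ form a descent in the play of the branch, which is impossible.

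Thus $\lhd$ is well-founded and extends to a well-order of all facts. This well-order agrees with $\prec$ on every piece, so it preserves (L3) and (D2). With it, $\mathfrak A$ is a certificate that contains a $q$-atom. Theorem 4.5 completes the proof. ∎

There are triply exponentially many schemes, but all of them are moves of Adam. A positional strategy for him mentions only doubly exponentially many.

**Theorem 6.3.** *Satisfiability checking w.r.t. separated NGPs is in co-2-NEXPTIME, and in co-NEXPTIME for fixed width. For NGPs without disjunctive components, it is in 2-EXPTIME, and in EXPTIME for fixed width.*

*Proof.* Let the tested components be exactly the disjunctive ones. Let $\nu$ be the size $|P|$ plus the number of possible facts over $C$ and $2w$ elements. A rule has at most $\min(|P|,2^w)$ blocks, and all predicates and marks have arity at most $w$. Hence $\nu\le2^{|P|^{O(1)}}$, and $\nu$ is polynomial in $|P|$ for fixed $w$.

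Rename the elements after each round, so that only $2w$ names are used. There are then $2^{\nu^{O(1)}}$ bags, replies and patterns. A scheme is a bit string of length $2^{\nu^{O(1)}}$. All legal replies to a given challenge can be listed by exhaustive search in time $2^{\nu^{O(1)}}$.

A Büchi automaton with $O(\nu)$ states recognizes the plays that have a descent. Its letters record the reply, the chosen elements and the renaming. It guesses the facts $f_i$ and visits an accepting state at each strict decrease. Determinize this automaton and form its product with the game. The result is a finite parity game with $O(\nu)$ priorities. A position at which Adam moves consists of an automaton state and either a bag or a bag with a reply. There are $2^{\nu^{O(1)}}$ such positions.

By Theorem 6.2 and positional determinacy, $q$ is unsatisfiable iff Adam has a positional winning strategy. Such a strategy can be guessed in time $2^{\nu^{O(1)}}$. The part of the game that is reachable under it has size $2^{\nu^{O(1)}}$, and only Eve has choices there. The guess can therefore be verified within the same time bound. This proves the first two claims.

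If there are no disjunctive components, there are no schemes. The whole game then has size $2^{\nu^{O(1)}}$ and $O(\nu)$ priorities, so it can be solved deterministically in time $2^{\nu^{O(1)}}$. ∎

## 7. Tiling using Guarded Disjunctive Programs

A *tiling system* consists of a finite non-empty set $T$ of tiles and relations $R_1,R_2\subseteq T\times T$. A *tiling* of a grid assigns tiles to its cells so that consecutive cells in direction $k$ carry a pair from $R_k$. Given a system, a tile $t_0$ and a number $n$ in unary, consider whether a square has a tiling with $t_0$ at the origin. By the standard encoding of Turing machine computations, this is NEXPTIME-hard for side $2^n$ and 2-NEXPTIME-hard for side $2^{2^n}$ (see [Börger et al. 1997, Chapter 6]). Whether $\mathbb N\times\mathbb N$ has a tiling is undecidable [Berger 1966].

In this section $k$ ranges over $\{1,2\}$. A rule with no free variable other than $X$ tacitly has the guard $X=X$.

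### 7.1 Separated Programs

**Theorem 7.1.** *Satisfiability checking w.r.t. guarded disjunctive programs without generalized literals is co-2-NEXPTIME-hard. It is co-NEXPTIME-hard for width two.*

*Proof.* Take an instance with side $2^{2^n}$. We use the constants $0$ and $1$, and a tuple $\mathbf Z$ of $n$ variables. The program has free rules for $o(X)$, $e_k(X,Y)$ and $b_k(X,\mathbf Z)$. The atoms $b_k(x,\mathbf z)$ with $\mathbf z\in\{0,1\}^n$ give the $2^n$ bits of the $k$-th coordinate of $x$, where position $\mathbf 0$ is least significant. For $1\le j\le n$, the $n$-tuples
$$\mathbf u_j=(Z_1,\dots,Z_{j-1},0,1,\dots,1),\qquad \mathbf v_j=(Z_1,\dots,Z_{j-1},1,0,\dots,0)$$
describe consecutive positions. The following rules generate the positions and the carries for an increment, forbid overflow, and place $o$ at the origin:

$$
\begin{array}{rcl}
p_k(X,Y,\mathbf 0)&\gets& e_k(X,Y)\\
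p_k(X,Y,\mathbf v_j)&\gets& p_k(X,Y,\mathbf u_j)\\
c_k(X,Y,\mathbf 0)&\gets& e_k(X,Y)\\
c_k(X,Y,\mathbf v_j)&\gets& c_k(X,Y,\mathbf u_j),\ b_k(X,\mathbf u_j)\\
&\gets& c_k(X,Y,\mathbf 1),\ b_k(X,\mathbf 1)\\
&\gets& o(X),\ b_k(X,\mathbf Z)
\end{array}
$$

We add one constraint, with guard $p_k(X,Y,\mathbf Z)$, for each truth assignment that violates one of
$$b_k(Y,\mathbf Z)\Leftrightarrow\big(b_k(X,\mathbf Z)\oplus c_k(X,Y,\mathbf Z)\big),\qquad b_{3-k}(Y,\mathbf Z)\Leftrightarrow b_{3-k}(X,\mathbf Z).$$
In an open answer set, the $p_k$- and $c_k$-atoms are exactly those derivable from the free atoms, since the remaining ones would form an unfounded set. So $e_k(x,y)$ implies that the coordinates of $y$ follow those of $x$ in direction $k$, and $o(x)$ implies that both coordinates of $x$ are zero.

Finally, we saturate over the tiles:

$$
\begin{array}{rcll}
\bigvee_{t\in T}t(X)&\gets&\\
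bad&\gets& e_k(X,Y),\ t(X),\ t'(Y)&\text{for }(t,t')\notin R_k\\
bad&\gets& o(X),\ t(X)&\text{for }t\neq t_0\\
t(X)&\gets& bad&\text{for }t\in T
\end{array}
$$

The program is guarded and has polynomial size. We claim that $bad$ is satisfiable iff there is no tiling.

Suppose that a tiling exists and that an open answer set $(U,M)$ contains $bad$. Then $M$ contains all tile atoms. Remove $bad$, and keep for each $x$ only the tile that the tiling puts at the coordinates of $x$. This gives a smaller model of the reduct, a contradiction.

Suppose that no tiling exists. Let $U$ consist of the cells of the square and the two constants. Let $M$ contain the true origin, edges and coordinates of the cells, the derived $p_k$- and $c_k$-atoms, all tile atoms, and $bad$. Then $M$ is a model of its reduct. Any model contained in $M$ has the same free and derived atoms, and at least one tile at each cell. No choice of these tiles is a tiling, so the model contains $bad$ and therefore equals $M$.

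For side $2^n$, there are only $n$ bit positions. We make the position part of the predicate name and write the rules for each position separately. The resulting program has width two, and the same argument applies. ∎

We can now state the main result.

**Theorem 7.2.** *Satisfiability checking w.r.t. separated NGPs is co-2-NEXPTIME-complete, and co-NEXPTIME-complete for every fixed width bound $w\geq2$. For NGPs without disjunctive components, it is 2-EXPTIME-complete, and EXPTIME-complete for every fixed width bound $w\ge2$.*

*Proof.* The upper bounds are those of Theorem 6.3, and the first two lower bounds are those of Theorem 7.1. The other two lower bounds are due to Heymans et al. [2008]. They prove 2-EXPTIME-hardness for guarded programs with at most one positive head atom per rule, and EXPTIME-hardness by an encoding of computation tree logic that has width two. ∎

### 7.2 Programs that are not Separated

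If a component is both disjunctive and universal, saturation can test that two relations commute everywhere. Di Stefano et al. [2025] also enforce a grid by saturation, using minimized existential restrictions.

**Theorem 7.3.** *Satisfiability checking w.r.t. guarded disjunctive programs with generalized literals is undecidable. This holds for programs of width two without constants in which only one rule has more than one positive head atom.*

*Proof.* Given a tiling system, take free rules for $e_k(X,Y)$ and for $t(X)$, $t\in T$, together with

$$
\begin{array}{rcll}
&\gets& \{not\ t(X)\mid t\in T\}\\
&\gets& e_k(X,Y),\ t(X),\ t'(Y)&\text{for }(t,t')\notin R_k\\
succ_k(X)&\gets& e_k(X,Y)\\
&\gets& not\ succ_k(X)\\
s_1(X)\lor s_2(X)&\gets&\\
u_k(X)&\gets&[\forall Y\cdot e_{3-k}(X,Y)\Rightarrow s_k(Y)]\\
ok(X)&\gets&[\forall Y\cdot e_k(X,Y)\Rightarrow u_k(Y)]\\
grid&\gets&[\forall Y\cdot Y=Y\Rightarrow ok(Y)]\\
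s_k(X)&\gets& grid
\end{array}
$$

We show that $grid$ is satisfiable iff $\mathbb N\times\mathbb N$ has a tiling.

Given a tiling, let $M$ describe the tiled grid and contain $grid$ and all atoms of $succ_k$, $s_k$, $u_k$ and $ok$. It is a model of its reduct. Take a model contained in $M$, and a cell $x$. The diagonal successor of $x$ satisfies $s_k$ for some $k$. So the $e_k$-successor of $x$ satisfies $u_k$, and $x$ satisfies $ok$. As $x$ was arbitrary, the model contains $grid$, and then all of $M$. Hence $M$ is minimal.

Conversely, let $(U,M)$ be an open answer set that contains $grid$. Then $M$ contains all atoms of $s_k$, $u_k$ and $ok$. Suppose that $M$ contains $e_k(x,y_k)$ and $e_{3-k}(y_k,z_k)$ for $k=1,2$, with $z_1\ne z_2$. Put
$$\Delta=\{grid,\ ok(x),\ u_1(y_1),\ u_2(y_2),\ s_1(z_1),\ s_2(z_2)\}.$$
No instance of the disjunctive rule has both head atoms in $\Delta$. Every other active instance $r$ with $H(r)\subseteq\Delta$ has a member of $\Delta$ in $B(r)$. So $\Delta$ is unfounded, a contradiction.

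By the rules for $succ_k$ and minimality, every element $x$ has an $e_k$-successor $f_k(x)$. We have just shown that $f_1$ and $f_2$ commute. Choose one tile for each element, and fix $x_0\in U$. Assigning the tile of $f_1^if_2^j(x_0)$ to the cell $(i,j)$ gives a tiling. ∎

## 8. Finite Open Answer Sets and the Relationship with GMSNP

### 8.1 Finite Open Answer Sets

Heymans et al. give a guarded program with a universal component in which some predicate is satisfiable, but only over infinite universes. We show that such a component is necessary.

Call a set of elements of a relational structure *guarded* if it has at most one element or is contained in a tuple of some relation. We use two known results.

- Guarded negation first-order logic (GNFO) has the finite model property and expresses all sentences of the guarded fragment [Bárány et al. 2015]. Its formulas are built from atoms by $\land$, $\lor$, $\exists$, and negations $\gamma\land\neg\varphi$, where the atom $\gamma$ contains all free variables of $\varphi$.
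- Every finite relational structure has a finite *conformal cover* [Hodkinson and Otto 2003]. This is a structure in which every clique of the Gaifman graph is guarded, together with a homomorphism onto the given structure whose restrictions to guarded sets form a guarded bisimulation. In particular, these restrictions are isomorphisms onto guarded sets, and both structures satisfy the same guarded sentences.

**Theorem 8.1.** *Let $P$ be an NGP without universal components. If $q$ is satisfiable w.r.t. $P$, then it is satisfied in an open answer set with a finite universe.*

*Proof.* Let all components be tested, so that there are no demands (D2). Take a certificate $\mathfrak A$ with a complete graph and a $q$-atom. We may assume that it is infinite. We disregard the orders until the last step.

Each demand is met in a finite restriction of $\mathfrak A$. For (D3), this follows from propositional compactness, because the statement that a given marked instance does not refute $\Delta$ is a finite clause in the variables "$b\in\Delta$". Let $\Theta$ be the finite set of isomorphism types of restrictions with at most $w$ enumerated elements. For each $\tau\in\Theta$, choose a realization and a finite non-empty restriction $\mathfrak W_\tau$ that contains it and meets all its demands.

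Start from a non-empty restriction with at most $w$ elements that contains a $q$-atom. Repeatedly glue a fresh copy of $\mathfrak W_\tau$ to every clique of type $\tau$. The union is closed by Lemma 4.3(1). Regard it as a relational structure on its elements, by moving constants into the relation symbols and keeping the facts over $C$ fixed. Add a relation, of arity $\max_\tau|W_\tau|$, that holds of all tuples that form cliques. The resulting structure has the following properties.

1. $E$ is symmetric and irreflexive, and every guarded set is a clique.
2. Every guarded set with at most $w$ elements has a type $\tau\in\Theta$ and extends to a guarded copy of $\mathfrak W_\tau$.
3. Some $q$-atom holds.
4. Implication (1) holds whenever the elements of $\theta(\mathbf Y)$ form a guarded set.

The first three properties are expressible in the guarded fragment, and the fourth in GNFO. So they have a finite model. Let $\mathfrak A'$ be a finite conformal cover of that model. It has the first three properties, and all its cliques are guarded. The covering map sends each clique isomorphically onto a guarded set. By the fourth property and the argument of Lemma 4.3(2), $\mathfrak A'$ is closed.

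Order the facts of $\mathfrak A'$ so that the regular atoms of $P$ precede the marks. By the second property, (L1)–(L3) hold and all demands are met. So $\mathfrak A'$ is a finite certificate, and Theorem 4.5 applies. ∎

In particular, guarded and loosely guarded programs without generalized literals cannot express infinity axioms, with or without disjunction.

### 8.2 Reduction from GMSNP

A GMSNP sentence existentially quantifies some predicates in a conjunction of universally quantified implications $\beta\Rightarrow h_1\lor\dots\lor h_m$. Here $\beta$ is a conjunction of atoms, and each $h_i$ is an atom of a quantified predicate whose variables all occur in one atom of $\beta$. The other predicates are *input* predicates.

**Theorem 8.2.** *Given GMSNP sentences $\Phi_1$ and $\Phi_2$, one can compute in polynomial time an NGP without generalized literals in which $bad$ is satisfiable iff some finite non-empty structure satisfies $\Phi_1$ but not $\Phi_2$.*

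*Proof.* Rename the quantified predicates apart. Take free rules for the input predicates and the quantified predicates of $\Phi_1$. Write each implication of $\Phi_1$ as a constraint $\gets\beta,not\ h_1,\dots,not\ h_m$. For an implication of $\Phi_2$ with $m=0$, take $bad\gets\beta$. For one with $m\ge1$, take $h_1\lor\dots\lor h_m\gets\beta$ and the rules $h_i\gets\beta,bad$.

Fix a universe and a choice of free atoms that satisfies the constraints, and consider only models with these free atoms. Let $M$ be the closure of the free atoms and $bad$ under the rules $h_i\gets\beta,bad$. It is the least model that contains $bad$. The models without $bad$ are the witnesses for $\Phi_2$, and the intersection of such a model with $M$ is again one. So $M$ is minimal iff $\Phi_2$ fails. By Theorem 8.1, it suffices to consider finite universes. ∎

Thus Theorem 6.3 includes the 2-NEXPTIME upper bound of Barsukov et al. [2025] for GMSNP containment.

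## 9. Conclusions and Directions for Further Research

Guarded open answer set programming remains decidable with disjunctive heads and negation-guarded bodies, as long as no component is both disjunctive and universal. Satisfiability is then co-2-NEXPTIME-complete. It is 2-EXPTIME-complete if there are no disjunctive components, and finite universes suffice if there are no universal ones. If one component may have both properties, the problem is undecidable.

Two questions remain open. The first is whether satisfiability over finite universes is decidable for all separated NGPs, since Theorem 8.1 does not cover universal components. The second is how large a smallest finite open answer set can be. Our proofs use compactness and iterated Ramsey constructions, and they give no useful bound on that size.
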